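# Optimal Error Rates for Differentially Private MICe

Claude

*Autonomous unpublished manuscript*

## Abstract

MICe is the standard efficiently computable form of the Maximal Information Coefficient. Lazarsfeld, Johnson, and Adeniran bounded its sensitivity by $O(B\log n/n)$, for $n$ points and grids of at most $B$ cells, and left open whether data-dependent sensitivity allows better accuracy. We determine how accurately the MICe value of a dataset can be released under pure differential privacy. Let $B\sim n^\alpha$ with $1/2<\alpha<1$, and fix the privacy parameter. Up to logarithmic factors, the optimal expected error is $B/n$ on worst-case data, $1/\sqrt n$ on samples from the worst distribution with copula density at most 2, and $B/n^{3/2}$ on samples of two independent uniform variables. The lower bounds apply to every mechanism. One polynomial-time mechanism, which needs no range bounds, attains all three rates. We also find the best leading constant in the sensitivity bound.

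## 1 Introduction

The Maximal Information Coefficient (MIC) scores the dependence between two variables by searching for the grid that reveals the most normalized mutual information (Reshef et al., 2011). Its efficient version, MICe, divides one axis into bins holding equally many points (Reshef et al., 2016).

Equal-mass bins are awkward for differential privacy (DP), since moving one record can push a point across every bin boundary. Lazarsfeld, Johnson, and Adeniran (2022), henceforth LJA, bounded the sensitivity of MICe by $B(2\log_2n+4.8)/n$. They then introduced MICr, which uses equal-width bins over a known range and can be released with error $O(\log n/(\epsilon n))$. They proved no lower bound for MICe, and they listed the use of local sensitivity as future work.

We ask how well *any* private mechanism can release MICe itself. The answer depends on how the data arise. For fixed $\epsilon$ and $B\sim n^\alpha$ with $1/2<\alpha<1$, the optimal expected errors are as follows, up to logarithmic factors.

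| Data | Optimal error | At the default $\alpha=0.6$ |
|---|---|---|
| Worst-case dataset | $B/n$ | $n^{-0.4}$ |
| Sample from the worst distribution with copula density at most 2 | $1/\sqrt n$ | $n^{-0.5}$ |
| Sample of two independent uniform variables | $B/n^{3/2}$ | $n^{-0.9}$ |

The first row shows that the order of LJA's bound is correct. The second shows that, on samples with bounded copula density, the worst-case cost of privacy stops growing once $B$ passes $\sqrt n$. The third shows that even pure noise forces an error polynomially larger than $1/n$.

The upper bounds all come from one mechanism, MICe-Pen, which is private on every dataset. It also attains the third rate on every fixed distribution that is *regular* in the sense of Section 2, including nondegenerate Gaussians. Consequently, for fixed $\epsilon$, MICe can be released with error $\tilde O(1/n)$ on every regular distribution exactly when $\alpha\le1/2$.

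## 2 Preliminaries

Fix $\alpha\in(0,1)$ and an integer $c\ge1$. Let $B=(1+o(1))n^\alpha$ be an integer, let $0<\epsilon\le1$, and take $n$ large. We write $L=\ln(en)$ and measure information in nats. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$. Constants may depend on $\alpha$, $c$, and the parameter $K$ below.

### 2.1 Datasets, Grids, and Distributions

A dataset $D$ is a sequence of $n$ points in $\mathbb R^2$. Ties are broken by index, so formally each axis is $\mathbb R\times[n]$ in lexicographic order. A grid $(P,Q)$ partitions the $y$-axis into rows $P$ and the $x$-axis into columns $Q$. The parts are intervals and may be empty. Let $N(\cdot)$ count the points in a row, column, or cell.

Put $\phi(a)=a\ln a$, and for a row $R$ define
$$\Phi(R,Q)=\sum_j\phi\big(N(Q_j\times R)\big)-\phi\big(N(R)\big).$$
The empirical mutual information of the grid satisfies
$$nI(P;Q)=nH(Q)+\sum_{R\in P}\Phi(R,Q).\tag{1}$$

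A *sample* consists of $n$ i.i.d. points from a distribution $\Pi$ with continuous marginals. The copula of $\Pi$ is obtained by transforming both marginals monotonically to be uniform on $[0,1]$. Let $\mathcal C_K$ be the class of distributions with copula density at most $K$.

We call $\Pi$ *regular* if its mutual information is finite and the functions
$$x\mapsto\Pr(Y\le y\mid X=x)\quad\text{and}\quad y\mapsto\Pr(X\le x\mid Y=y)$$
have uniformly bounded total variation. Independent pairs, nondegenerate Gaussians, and distributions with a Lipschitz copula density are regular.

### 2.2 The MICe Statistic

We round as in LJA's appendix. The size-$\ell$ *mass equipartition* of an axis puts $\lceil n/\ell\rceil$ consecutive points in each part until the data run out.

For $2\le k\le\ell$ with $k\ell\le B$, a grid has *upright type* $(k,\ell)$ if its columns are the size-$\ell$ mass equipartition and its $k$ rows are unions of consecutive parts of the size-$c\ell$ mass equipartition. For $k<\ell$, exchanging the axes gives a *transposed type*. Grids of these types are *admissible*, and their *score* is $I(P;Q)/\ln k$.

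Let $F_\tau(D)$ be the largest score of type $\tau$. The MICe statistic is
$$f(D)=\max_\tau F_\tau(D).$$
When an argument is symmetric, we give it for upright types only.

### 2.3 Differential Privacy

Two datasets are neighbors if they differ in one position. A mechanism $\mathcal A$ is $\epsilon$-DP if the probability of every output event changes by a factor of at most $e^\epsilon$ between neighbors. The sensitivity of a function is its largest change between neighbors. We use the Laplace mechanism, composition, and post-processing (Dwork and Roth, 2014).

Define $\mathrm{err}(\mathcal A,D)=\mathbb E|\mathcal A(D)-f(D)|$, and let $\mathrm{err}(\mathcal A,\Pi)$ be its mean over a sample from $\Pi$. The target is thus the dataset's own MICe value, as in LJA's real-data experiments.

If $D$ and $D'$ differ in at most $m$ positions, group privacy and the triangle inequality give the standard bound
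$$\mathrm{err}(\mathcal A,D)+\mathrm{err}(\mathcal A,D')\ge e^{-\epsilon m}|f(D)-f(D')|.\tag{2}$$

## 3 MICe on Worst-Case Data

We start with the sensitivity $\Delta_n$ of $f$.

**Theorem 1.** *We have*
$$\Delta_n\le(1+o(1))\frac B{2n}\log_2\frac nB .$$
*Equality holds along every sequence on which $4\mid B$ and $cB\mid n$.*

LJA's bound can therefore be divided asymptotically by $4/(1-\alpha)$, which is 10 at the default setting, and in general by no more. Changing the mechanism saves at most a logarithmic factor in the worst case.

**Theorem 2.** *Every $\epsilon$-DP mechanism has error $\Omega(\min\{1,B/(\epsilon n)\})$ on some dataset.*

Both proofs are in Appendix B. The hard dataset alternates between low and high points in stripes that coincide with the finest columns. Moving one point from the right end to the left end makes all of these columns impure.

## 4 MICe-Pen Mechanism

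Our mechanism permits unequal bins but charges a penalty for them. The maximization then ranges over a set that does not depend on the data. To keep it tractable, we let each row choose its own columns.

Fix an upright type $\tau=(k,\ell)$. Let $m_1,\dots,m_\ell$ be its prescribed column sizes, and let $H_\ell$ be the entropy of $(m_j/n)_j$. For any partition $Q$ into $\ell$ columns, put $d(Q)=\sum_j|N(Q_j)-m_j|$. For $\lambda\ge L$, define
$$F^\lambda_\tau(D)=\frac1{n\ln k}\max\Big\{nH_\ell+\sum_{i=1}^k\Big[\Phi(R_i,Q^i)-\lambda\Big(\frac{n_i}n+\frac1k\Big)d(Q^i)-\lambda\,|N(R_i)-n_i|\Big]\Big\}.$$
The maximum is over all row-size vectors $(n_i)$ allowed by $\tau$, all partitions $(R_i)$ into $k$ rows, and all partitions $Q^1,\dots,Q^k$ into $\ell$ columns. By (1), $F^\lambda_\tau\ge F_\tau$.

**Mechanism 1 (MICe-Pen).** Group the types into classes $\mathcal T_g=\{\tau:2^g\le k<2^{g+1}\}$, omitting empty classes. Let $\Lambda=\{2^jL:0\le j\le\lceil\log_2 6B\rceil\}$. Let $\beta=O(L^2)$ be the number of pairs $(g,\lambda)$, and put $\sigma_\lambda=11\beta\lambda/(\epsilon n)$. Using independent noise, compute
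$$\hat f_g=\min_{\lambda\in\Lambda}\Big\{\max_{\tau\in\mathcal T_g}F_\tau^\lambda(D)+\mathrm{Lap}(\sigma_\lambda)+3L\sigma_\lambda\Big\}.$$
Output $\max_g\hat f_g$, truncated to $[0,1]$.

**Theorem 3.** *MICe-Pen is $\epsilon$-DP and uses polynomially many real-arithmetic operations.*

**Theorem 4.** *The error of MICe-Pen is:*

*(a) $\tilde O(B/(\epsilon n))$ on every dataset;*

*(b) $\tilde O(\min\{B,\sqrt n\}/(\epsilon n))$ uniformly over $\Pi\in\mathcal C_K$;*

*(c) $\tilde O(1/n+B/n^{3/2})$ for fixed $\epsilon$ and each fixed regular $\Pi$, with constants depending on both.*

The proofs are in Appendix C. The threshold $\sqrt n$ has a simple source. With $w$ points per column, the position of the column boundaries relative to the distribution behaves like a random walk on a cycle of length $w$. This walk mixes after about $w^2$ points, or $w$ columns. Boundary crossings can therefore reinforce one another over only about $w$ columns. The $n/w^2$ such stretches partly cancel, leaving $w\sqrt{n/w^2}=\sqrt n$.

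## 5 Lower Bounds for Sampled Data

Part (b) of Theorem 4 is optimal up to logarithms for every $K\ge2$, once the error is capped at 1.

**Theorem 5.** *For every $\epsilon$-DP mechanism $\mathcal A$ there is a $\Pi\in\mathcal C_2$, depending on $n$, such that*
$$\mathrm{err}(\mathcal A,\Pi)=\tilde\Omega\Big(\min\Big\{1,\frac{\min\{B,\sqrt n\}}{\epsilon n}\Big\}\Big).$$

The distribution is a checkerboard. Its stripes are just wide enough to survive the sampling error of the quantiles. It has so many horizontal bands that a grid resolving them cannot also afford much finer columns.

For $\alpha>1/2$, part (c) is optimal as well, even against a mechanism that knows the distribution.

**Theorem 6.** *Let $\alpha>1/2$, and let $\Pi$ be uniform on $[0,1]^2$. Every $\epsilon$-DP mechanism $\mathcal A$ has $\mathrm{err}(\mathcal A,\Pi)=\tilde\Omega(B/n^{3/2})$.*

Here the effects of the boundary crossings add up like a random walk. The difficulty is that the maximizing grid depends on the same data. We show that the walk has a large rise for all plausible maximizers simultaneously. Both proofs are in Appendix D.

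## 6 Related Work

The closest work is LJA. We know of no earlier lower bound for releasing MICe and no improvement on their error bound for it. Lazarsfeld and Johnson (2021) study the consistency of MIC, which concerns its population value. Sensitivity bounds for other dependence measures appear in Kusner et al. (2016) and Kim and Schrab (2023).

Nissim et al. (2007) introduced noise calibrated to smooth bounds on local sensitivity. Asi and Duchi (2020) relate instance-optimal error to the local modulus of continuity of a statistic. These general results do not evaluate that modulus for MICe or supply an efficient algorithm for it.

Our penalty follows the Lipschitz-extension approach of Blocki et al. (2013), Chen and Zhou (2013), and Kasiviswanathan et al. (2013). Choosing privately among geometrically spaced Lipschitz constants follows Raskhodnikova and Smith (2015). The uniform convergence argument in Lemma 7 is standard; see Lugosi and Nobel (1996).

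## 7 Discussion and Future Work

For $\alpha>1/2$, global sensitivity overstates the cost of releasing MICe on the samples considered here by a polynomial factor. A polynomial gap from the $\tilde O(1/n)$ noise of MICr nevertheless remains.

Our results are asymptotic. We have not optimized the logarithmic factors or the running time, and we make no claim about practical sample sizes. We have also not analyzed other rounding rules or the clumped variant of MICe used in software. The main open question is whether Theorem 4(b) holds, for some mechanism, without a density bound.

# Appendices

## A Common Tools

We write *w.o.p.* (with overwhelming probability) for probability $1-n^{-\omega(1)}$. Such bounds survive polynomial union bounds and conditioning on events of inverse-polynomial probability. Both $f$ and MICe-Pen depend only on ranks, so in analyzing them we may assume uniform marginals.

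Let $\psi(a)=\phi(a+1)-\phi(a)$. This function is increasing, and
$$0\le\psi(a)\le\ln(e(a+1)),\qquad \frac1{a+1}\le\psi'(a)\le\frac1a\quad(a>0).$$
In particular, $\psi(a)\le L$ for integers $a<n$.

The binary entropy satisfies $h(t)\ge2\min\{t,1-t\}\ln2$. Hence, for any bit $\pi$ and partition $Q$,
$$I(\pi;Q)\le\ln2\,\sum_j\big|\Pr(Q_j,\pi=0)-\Pr(Q_j,\pi=1)\big|.\tag{3}$$

A *mesh* interval or partition has its endpoints in $n^{-5}\mathbb Z\cap[0,1]$.

**Lemma 7.** *For a sample from $\Pi$ with uniform marginals, the following hold with probability $1-O(n^{-3})$.*

1. *Every partition of an axis splits the sample as some mesh partition does.*
2. *Every mesh interval $R$ satisfies $N(R)\le2n|R|+L^2$ and $n|R|\le2N(R)+L^2$.*
3. *On every grid with at most $B$ cells, the empirical and population laws are within $n^{-\Omega(1)}$ in total variation and in mutual information.*

*Proof.* With the stated probability, no two coordinates on an axis are within $n^{-5}$. This gives item 1, and item 2 is a Chernoff bound.

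Unions of cells of grids with at most $B$ cells cut out $e^{O(BL)}$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality therefore bounds all the total variation distances by $O(\sqrt{BL/n})$ w.o.p. A total variation distance $\delta$ changes each entropy by $O(\delta\ln(B/\delta))$. ∎

**Lemma 8.** *Let $U_1,\dots,U_n$ be i.i.d. uniform. Fix a partition $P$ of $[0,1]$ into $k$ intervals and a partition $S$ of $[n]$ into $q$ classes. Their empirical mutual information satisfies $\Pr(nI(P;S)\ge t)\le2^{kq}e^{-t/2}$.*

*Proof.* Agrawal (2020, Theorem I.3) proves that the empirical law $\hat p$ of $m$ draws from a law $p$ on $k$ symbols satisfies
$$\mathbb E\,e^{\theta m\,\mathrm{KL}(\hat p\|p)}\le(1-\theta)^{-(k-1)}\qquad(0\le\theta<1).$$
We have $nI(P;S)\le\sum_j|S_j|\,\mathrm{KL}(\hat p_j\|p)$, and these terms are independent. Take $\theta=1/2$ and apply Markov's inequality. ∎

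**Lemma 9.** *Let $\omega'\ge0.8\omega$ and $0.24\omega\le s\le0.51\omega$. At least $\lfloor J/4\rfloor$ of the numbers $s+i\omega$ with $1\le i<J$ are at distance at least $0.08\omega$ from $\omega'\mathbb Z$.*

*Proof.* The number $2(s+i\omega)-(s+2i\omega)=s$ is at distance at least $0.24\omega$ from $\omega'\mathbb Z$. So one index in each pair $\{i,2i\}$ qualifies. The pairs with $i$ odd and $2i<J$ are disjoint. ∎

## B Worst-Case Details

### B.1 Sensitivity Upper Bound

Fix an upright type and its row sizes, and let $w=\lceil n/\ell\rceil$. Both marginal counts are fixed, so only the terms $\phi(\text{cell count})$ in (1) can change.

Changing one $x$-coordinate exchanges at most one point in each column. Each exchange alters (1) by at most $\psi(w-1)\le\ln(ew)$. Changing one $y$-coordinate does the same in each row. The score therefore changes by at most $(k+\ell)\ln(ew)/(n\ln2)$. Finally,
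$$\ell\ln(ew)\le\ell\ln\frac{2en}\ell\le\frac B2\ln\frac{4en}B,\qquad k\ln(ew)\le\sqrt B\,L.$$
This proves the inequality in Theorem 1.

### B.2 The Striped Dataset

Let $w=\lceil n/\lfloor B/2\rfloor\rceil$, $M=\lfloor w/2\rfloor$, and $\pi(r)=\lceil r/w\rceil\bmod2$. For i.i.d. uniform $U_r\in(0,1)$, put $z_r=(r,\pi(r)+U_r)$. For $0\le j\le M$, let $D_j$ consist of the points $z_r$ with $1-j\le r\le n-j$, storing $z_r$ in position $r\bmod n$. Consecutive datasets are neighbors.

Given a grid $(P,Q)$, let $P'$ partition the $U$-values at the cuts of $P$ modulo 1. A point's row is determined by $\pi$ and $P'$, so
$$I(P;Q)\le I(\pi;Q)+I\big(P';(Q,\pi)\big).\tag{4}$$

Apply Lemma 8 to the last term, with a union bound over $Q$ and mesh partitions $P'$. Upright types involve $e^{O(\sqrt BL)}$ choices, and transposed types involve $e^{O(BL)}$. We can thus fix the $U_r$ so that, on both $D_1$ and $D_M$, this term is $O(B/n)$ for all upright admissible grids and $o(1)$ for all transposed ones.

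On these two datasets, types with $k\ge3$ then score at most $\ln2/\ln3+o(1)$. Every column has parity imbalance at most $w$, so by (3) transposed types with $k=2$ score $o(1)$. This leaves upright types with $k=2$, whose full columns hold some number $w'\ge w$ of points.

*Proof of equality in Theorem 1.* The divisibility assumptions make the cut between low and high points admissible. Hence $f(D_0)=1$.

Now consider $D_1$. If $w'=w$, each full column has exactly one point of its minority parity. A column with $q>w$ points has at least $\max\{1,(q-w)/2\}$ such points. So every column, except possibly a last one with at most $w$ points, has minority share at least $1/(w+2)$. It follows that
$$H(\pi\mid Q)\ge(1-w/n)\,h\big(1/(w+2)\big)=(1-o(1))\frac{\ln w}w.$$
The last term of (4) is $O(1/w)$. Therefore $f(D_1)\le1-(1-o(1))(\log_2w)/w$, where $w=2n/B$. ∎

*Proof of Theorem 2.* On $D_0$, the finest columns determine $\pi$, and some admissible row cut misclassifies at most $w$ points. Thus $f(D_0)=1-o(1)$.

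On $D_M$, apply Lemma 9 in rank units, with $\omega=w$, $\omega'=w'$, $s=M$, and $J=\lfloor n/w\rfloor-1$. At $\lfloor J/4\rfloor$ stripe boundaries, at least $0.07w$ points on each side share a column. These points cancel in (3), so $I(\pi;Q)\le0.97\ln2$. Hence $f(D_M)\le0.97+o(1)$.

Pass from $D_0$ to $D_M$ in $\lceil M/m\rceil$ steps, each changing at most $m=\lceil1/\epsilon\rceil$ records. Some step changes $f$ by at least $0.02/\lceil M/m\rceil$. Apply (2), using $\epsilon m\le2$ and $M=\Theta(n/B)$. ∎

## C MICe-Pen Details

### C.1 Privacy and Computation

*Proof of Theorem 3.* Fix all choices in the maximum defining $F^\lambda_\tau$. Removing a point changes $\sum_i\Phi(R_i,Q^i)$ by an amount in $[0,L]$, and inserting one changes it by an amount in $[-L,0]$.

A replacement changes each $d(Q^i)$ by at most 2, and the weights $n_i/n+1/k$ sum to 2. It changes $\sum_i|N(R_i)-n_i|$ by at most 2. So $F_\tau^\lambda$, and any maximum of these functions over $\tau$, has sensitivity at most
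$$\frac{L+6\lambda}{n\ln2}\le\frac{11\lambda}n.$$
Composition over the $\beta$ Laplace releases proves privacy.

For each of the $O(n^2)$ rank intervals $R_i$ and each target $n_i$, the objective is additive over the columns of $Q^i$. A dynamic program over (column index, rank) maximizes it. A second dynamic program over (row index, rank, number of master parts used) combines the rows. ∎

### C.2 Error in Terms of Drift

Fix a row $R$ and a width $w$. Let $b_r$ indicate that the point of $x$-rank $r$ lies in $R$, with $b_r=0$ for $r\notin[n]$. Put $W(r)=\phi(b_{r+1}+\dots+b_{r+w})$ and
$$Z(r)=W(r)-W(r-1)=(b_{r+w}-b_r)\,\psi(b_{r+1}+\dots+b_{r+w-1}).$$
A *progression* is a finite arithmetic progression of integers with step $w$. Define the *drift*
$$\mathrm{dr}_w(R)=\max_{\text{progressions }A}\Big|\sum_{r\in A}Z(r)\Big|.$$
For $\tau=(k,\ell)$ and $w=\lceil n/\ell\rceil$, put
$$\rho_\tau=\max_R\frac{\mathrm{dr}_w(R)}{N(R)/n+1/k}.$$

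Theorem 4 rests on the next four lemmas. In Lemmas 11 and 12, $D$ is a sample with uniform marginals, $R$ is a fixed interval, $2\le w\le n$, and $p_R(x)=\Pr(Y\in R\mid X=x)$.

**Lemma 10.** *If $\lambda\ge2\rho_\tau+2kL$, then $F^\lambda_\tau(D)=F_\tau(D)$.*

**Lemma 11.** *If $p_R\le p$, then w.o.p. $\mathrm{dr}_w(R)=\tilde O(p\min\{n/w,\sqrt n\}+1+\sqrt n/w)$.*

**Lemma 12.** *If $p_R$ has total variation at most $K$, then w.o.p. $\mathrm{dr}_w(R)=\tilde O(1+\sqrt n/w)$.*

**Lemma 13.** *For each regular $\Pi$ there is a constant $k_0$ such that the following hold with probability $1-O(n^{-3})$. First, $f(D)=\Omega(B/n)$. Second, $F_\tau(D)\le f(D)/2$ whenever $k\ge k_0$. Third, if $X$ and $Y$ are independent, every admissible grid has $nI=O(k\ell+kL)$.*

We first derive the theorem from them.

*Proof of Theorem 4.* Write $f_g=\max_{\tau\in\mathcal T_g}F_\tau$ and $\lambda_g=\max_{\tau\in\mathcal T_g}(2\rho_\tau+2kL)$. A progression has at most $\ell+1$ nonzero terms, each of size at most $L$. Hence $\rho_\tau\le2BL$ and $\lambda_g\le6BL$. In particular, $\Lambda$ meets $[\lambda_g,2\lambda_g]$.

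With probability $1-O(n^{-2})$, every noise term has size at most $3L\sigma_\lambda$. Lemma 10 then gives
$$f_g\le\hat f_g\le f_g+\tilde O\big(\lambda_g/(\epsilon n)\big)\quad\text{for all }g.\tag{5}$$
Because the output is truncated, failure events add only $O(n^{-2})$ to the error. This proves (a).

For (b), apply Lemma 11 to all widths and all mesh intervals, with $p=K|R|$. Together with Lemma 7, it gives
$$\rho_\tau=\tilde O\big(\min\{\ell,\sqrt n\}+k+k\ell/\sqrt n\big).$$
Since $k\le\sqrt B$ and $k\ell\le B\le n$, every $\lambda_g$ is $\tilde O(\min\{B,\sqrt n\})$.

For (c), Lemma 12 similarly gives $\lambda_g=\tilde O(2^g+B/\sqrt n)$. Take $k_0$ to be a power of 2. If $2^g\ge k_0$, then (5) and Lemma 13 give
$$\hat f_g\le f/2+\tilde O(\sqrt B/n)\le f.$$
The remaining classes contain the maximizing type and have $\lambda_g=\tilde O(1+B/\sqrt n)$. ∎

### C.3 Proof of Lemma 10

Let $Q^*$ be the mass equipartition. We first show that every $R$ and $Q$ satisfy
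$$\Phi(R,Q)\le\Phi(R,Q^*)+\big(2L+\mathrm{dr}_w(R)\big)\,d(Q).\tag{6}$$
Let $s_j$ be the rank of the $j$th boundary of $Q$ minus that of $Q^*$. Then $s_0=s_\ell=0$ and $\sum_j|s_j-s_{j-1}|=d(Q)$. In particular, $|s_j|\le d(Q)/2$.

Put $J=\lfloor n/w\rfloor$. For $j\le J$, replace the term of column $j$ by $W((j-1)w+s_{j-1})$, at a cost of at most $L|s_j-s_{j-1}|$. Replace the remaining terms by those of $Q^*$. This costs at most $Ld(Q)$ for column $J+1$ and at most $L|s_j-s_{j-1}|$ for each later column. The total cost is at most $2Ld(Q)$.

With $j$ ranging over $0,\dots,J-1$, the remaining difference is
$$\sum_j\big[W(jw+s_j)-W(jw)\big]=\sum_{t\ge1}\sum_{j:\,s_j\ge t}Z(jw+t)-\sum_{t\le0}\sum_{j:\,s_j<t}Z(jw+t).$$
Split each inner sum into maximal runs of consecutive $j$. Each run is a progression. Each also begins with a step of $(s_j)$ across the corresponding level, so there are at most $d(Q)$ runs in all. This proves (6).

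Now take any choice in the definition of $F_\tau^\lambda$, and put $\delta=\sum_i|N(R_i)-n_i|$. Replace every $Q^i$ by $Q^*$.

- If $N(R_i)\le2n_i$, then $2L+\mathrm{dr}_w(R_i)\le\lambda(n_i/n+1/k)$. By (6), the objective does not decrease.
- Otherwise, since $-LN(R_i)\le\Phi(R_i,\cdot)\le0$, it decreases by at most $LN(R_i)\le2L|N(R_i)-n_i|$.

Next move the row cuts so that the rows have sizes $n_i$. At most $k\delta/2$ points change rows, each at a cost of at most $L$. The combined loss is at most $(2+k/2)L\delta\le\lambda\delta$, which is the row penalty removed. The resulting grid is admissible, so $F_\tau^\lambda\le F_\tau$. ∎

### C.4 Proof of Lemma 11

Take a Poisson process of rate 1 on $\mathbb R$, and give rank 1 to its first positive point. Independently label each point $x\in[0,n]$ by 1 with probability $p_R(x/n)$. All other labels are 0. Conditioning on exactly $n$ points in $[0,n]$ recovers the sequence $(b_r)$. That event has probability $\Omega(n^{-1/2})$, so it suffices to work in the Poisson model.

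W.o.p. there are at most $2n$ points in $[0,n]$. Given the positions, the labels are independent with means at most $p$. Thus w.o.p. every progression $A$ contains at most $2p|A|+L^2$ ones, and so
$$\Big|\sum_{r\in A}Z(r)\Big|\le2L\,(2p|A|+L^2).\tag{7}$$
Only $O(n/w)$ consecutive terms of a progression can be nonzero. This settles the case $w\ge\sqrt n$.

**Segments.** Suppose $w<\sqrt n$. Put $T=w^2L^2$, $\nu=\lfloor n/T\rfloor$, and $S_i=[iT,(i+1)T)$. W.o.p. each of $S_{-1},\dots,S_{\nu+1}$ contains between $w$ and $2T$ points. Then all nonzero terms belong to points of $S_{-1},\dots,S_\nu$. By (7), a progression within one segment contributes at most a deterministic bound $M=\tilde O(pw+1)$.

For $1\le i\le\nu$ and $t\in\mathbb Z_w$, let $V_i(t)$ be the sum of $Z$ over the points whose rank *within* $S_i$ is $t$ modulo $w$. Reset $V_i$ to zero if $S_{i+1}$ has fewer than $w$ points or if $\max_t|V_i(t)|>M$. W.o.p. no reset occurs. The function $V_i$ depends only on the labeled process in $S_i\cup S_{i+1}$.

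Let $\bar V_i$ be the average of $V_i$ over $t$, and let $\theta_i$ count the points in $[0,iT)$. A progression of residue $u$ that spans $S_i$ receives $V_i(u-\theta_i)$ from it.

**Mixing.** Restrict $i$ to one residue class modulo 3, and condition on the process outside the corresponding segments $S_{i-1}$. This fixes the functions $V_i$ of that class. The counts in the segments $S_{i-1}$ remain independent Poisson variables of mean $T$. Modulo $w$, each has nontrivial Fourier coefficients of size at most
$$e^{-T(1-\cos(2\pi/w))}\le e^{-8L^2}.$$
So, up to total variation $n^{-\omega(1)}$, these counts are independent and uniform modulo $w$. The same then holds for the $\theta_i$ of that class.

Apply Hoeffding's inequality to each of the three classes. W.o.p., for all $u$ and all $1\le i_1\le i_2\le\nu$,
$$\Big|\sum_{i=i_1}^{i_2}\big(V_i(u-\theta_i)-\bar V_i\big)\Big|\le3ML\sqrt\nu.$$

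**The averages.** When no reset occurs, $\sum_{i=i_1}^{i_2}\bar V_i$ is $1/w$ times a sum of $Z$ over consecutive ranks. That sum telescopes, so the result has size at most $\phi(w)/w\le L$.

Finally, a progression consists of whole segments with indices in $[1,\nu]$ and at most four other pieces that contribute, each within one segment. Therefore
$$\mathrm{dr}_w(R)\le3ML\sqrt\nu+L+4M=\tilde O\big((pw+1)\sqrt n/w\big).\qquad∎$$

### C.5 Proof of Lemma 12

Condition on the $x$-coordinates. The $b_r$ are then independent, and their means $p_r$ have total variation at most $K+2$.

Only polynomially many progressions matter, each with $O(n/w)$ terms. Fix one, say $r_0,\dots,r_{m-1}$, and put $r_m=r_{m-1}+w$. Let $a_j$ count the ones strictly between $r_j$ and $r_{j+1}$. The sum to be bounded is
$$\sum_{j=0}^{m-1}(b_{r_{j+1}}-b_{r_j})\psi(a_j)=\sum_{j=1}^{m-1}b_{r_j}\big(\psi(a_{j-1})-\psi(a_j)\big)+O(L).$$
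The left side shows that its mean, conditional on the $a_j$, has size at most $(K+2)L$.

Let $q=p_{r_j}$, and let $o_j$ be the oscillation of $p_r$ on $[r_{j-1},r_{j+1}]$. We claim that w.o.p.
$$q\,\big(\psi(a_{j-1})-\psi(a_j)\big)^2=O(L^2o_j+L^5/w).\tag{8}$$
This is immediate if $q\le4o_j+L^3/w$. Otherwise, w.o.p. both counts are within $wo_j+L\sqrt{wq}$ of $(w-1)q$, and so both exceed $wq/2$. Since $\psi'(a)\le1/a$, the left side of (8) is then $O(o_j^2/q+L^2/w)$. The claim follows because $o_j\le q$.

As $\sum_jo_j=O(1)$, the conditional variance of the sum is $\tilde O(1+n/w^2)$. Its terms are conditionally independent and bounded by $L$. Bernstein's inequality completes the proof. ∎

### C.6 Proof of Lemma 13

**Dependent variables.** Some fixed $2\times2$ grid has positive population information. The upright type $(2,\lfloor B/2\rfloor)$ contains a grid refining a $2\times2$ grid whose cuts are within $o(1)$ of the fixed ones. By Lemma 7, $f(D)=\Omega(1)$. Lemma 7 and data processing also give $F_\tau\le(I(\Pi)+o(1))/\ln k$. A large constant $k_0$ therefore suffices.

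**Independent variables.** Condition on the $x$-coordinates. Apply Lemma 8 with a union bound over types and over the $e^{O(kL)}$ mesh row partitions. This gives $nI=O(k\ell+kL)$, and hence $F_\tau=O(B/(n\ln k))$. It remains to show that $f=\Omega(B/n)$.

Consider the upright type $(2,\lfloor B/2\rfloor)$ and a fixed mesh row cut in $[1/3,2/3]$. Let $a_j$ count the points below the cut in the $j$th full column. Pinsker's inequality gives
$$nI\ge\sum_{j\text{ odd}}\frac{(a_j-a_{j+1})^2}w.$$
These $\Theta(B)$ terms are independent. By the Berry–Esseen theorem, each exceeds 1 with probability bounded away from zero. So w.o.p. $nI=\Omega(B)$ for all such cuts. By Lemma 7, one of them is admissible. ∎

## D Sampled-Data Lower Bound Details

### D.1 Proof of Theorem 5

**Construction.** Let $k$ be the least even integer that is at least $L\max\{1,B/\sqrt n\}$. Put $\ell=\lfloor B/k\rfloor$, $\omega=1/\ell$, and $\gamma=\ln2/\ln k$. Then
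$$\ell=\Theta\big(\min\{B,\sqrt n\}/L\big),\qquad\omega\ge L/\sqrt n,\qquad k=o(\ell),\qquad B=(1+o(1))k\ell.$$

Let $J$ be the largest even integer below $\ell$. Divide the *board* $[0,J\omega]\times[0,1]$ into $J$ vertical stripes of width $\omega$ and $k$ horizontal bands of height $1/k$. Let $\Pi_0$ have density 2 where the stripe and band have equal parity, density 0 elsewhere on the board, and density 1 on the rest of $[0,1]^2$. Its marginals are uniform.

Call the strip $x>1-\omega/2$ the *reservoir*. For $t\in[0,1]$, obtain $\Pi_t$ by moving a reservoir point from $(x,y)$ to $(x-1,y)$ with probability $t$. Under $\Pi_t$, the variable $Y$ is uniform and has conditional density at most 2 given $X$. Thus $\Pi_t\in\mathcal C_2$.

Draw a sample $D_0$ from $\Pi_0$, and give its $M$ reservoir points independent uniform marks. Obtain $D_j$ by moving the $j$ points with the smallest marks. Moving the points with marks below $t$ yields a sample from $\Pi_t$. For uniform $t$, the number moved is uniform on $\{0,\dots,M\}$, given $D_0$ and the order of the marks (Bayes's billiard argument). Therefore
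$$\int_0^1\mathrm{err}(\mathcal A,\Pi_t)\,dt=\mathbb E\,\frac1{M+1}\sum_{j=0}^M\mathrm{err}(\mathcal A,D_j).\tag{9}$$

**Lemma 14.** *There is a constant $\eta\in(0,1/2)$ such that the following hold with probability $1-o(1)$: $M=(1/2+o(1))n\omega$; $f(D_j)\ge0.99\gamma$ for $j\le\eta M$; and $f(D_j)\le0.98\gamma$ for $j\ge M/2$.*

Assume this event, and put $m=\min\{\lceil1/\epsilon\rceil,\lfloor\eta M\rfloor\}$. Summing (2) over the pairs $(D_j,D_{j+m})$ and telescoping gives
$$2\sum_{j=0}^M\mathrm{err}(\mathcal A,D_j)\ge e^{-2}\Big(\sum_{j<m}f(D_j)-\sum_{j>M-m}f(D_j)\Big)\ge0.01e^{-2}\gamma m.$$
So (9) is $\Omega(\gamma\min\{1,\ell/(\epsilon n)\})$, which proves the theorem. ∎

*Proof of Lemma 14.* The estimate for $M$ is a Chernoff bound.

Let $\Pi^\circ$ be $\Pi_0$ conditioned on the board. This conditioning, and the moving of reservoir points, each cost $O(\omega)$ in total variation. By Lemma 7, the information of every grid with at most $B$ cells on every $D_j$ is within $n^{-\Omega(1)}=o(\gamma)$ of its value under $\Pi^\circ$. We therefore compute under $\Pi^\circ$. There the common parity $\pi$ is a fair bit, and $X$ and $Y$ are independent given $\pi$. Consequently
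$$\ln2-H(\pi\mid P)-H(\pi\mid Q)\le I(P;Q)\le\min\{I(\pi;P),\,I(\pi;Q)\}.\tag{10}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ both empirical marginal distribution functions of $D_0$ are uniformly within $o(\omega)$ of the identity. Consider a mass equipartition of $D_j$ with $n\omega'$ points per full column. Its cuts on the board then lie within $o(\omega)$ of the corresponding points of $\omega'\mathbb Z-j/n$.

*Small $j$.* Use the upright type $(k,\ell)$. Rounding displaces its column cuts by at most $\ell/n=o(\omega)$. For $j\le\eta M$, they are therefore within $\eta\omega$ of the stripe boundaries. Admissible row cuts can be placed within $O(\omega)=o(1/k)$ of the band boundaries. Fano's inequality and (10) give $I\ge\ln2-h(\eta)-o(1)$, which suffices for small $\eta$.

*Large $j$.* Let $j\ge M/2$, and consider any type $(k',\ell')$. A row has parity imbalance at most $1/k$. A column has parity imbalance at most $1/J\le1/k$. There are three cases.

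- **$k'\le0.9k$.** By (3) and (10), the score is at most $k'\ln2/(k\ln k')\le(0.9+o(1))\gamma$.
- **$k'>0.9k$, transposed.** There are $k'\le\sqrt B=o(J)$ columns. So $I=o(1)$, and the score is $o(\gamma)$.
- **$k'>0.9k$, upright.** Here $\omega'\ge k'/B\ge0.8\omega$. Apply Lemma 9 with $s=j/n$. At least $\lfloor J/4\rfloor$ stripe boundaries have no column cut within $0.07\omega$. The mass on their two sides cancels in (3), so $I\le0.97\ln2$. The score is at most $(0.97+o(1))\gamma$. ∎

### D.2 Proof of Theorem 6

Fix a rank-based rule for choosing a maximizing grid. One orientation is chosen with probability at least $1/2$. We assume it is upright, since otherwise the same argument applies with the axes exchanged.

By Lemma 13, with probability $1-o(1)$ the maximizer has $k<k_0$, $nI=\Omega(B)$, and $\ell=\Omega(B)$. Its width is then $w=\Theta(n/B)$. Represent its rows by mesh intervals, and let $R_1$ be the longest. Since
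$$nI\le nH(P)\le L\,(n-N(R_1)),$$
some other row $R_2$ holds $\Omega(B/L)$ points. By Lemma 7, its length is $\Omega(1/(wL))$.

With these constants fixed, call $(w,P)$ *eligible* if $w=\Theta(n/B)$ and $P$ is a mesh partition with fewer than $k_0$ rows, whose second-longest row has length $\Omega(1/(wL))$. There are polynomially many eligible pairs.

**Lemma 15.** *Fix an eligible $(w,P)$. W.o.p. there are $\tilde\Omega(n^2)$ pairs $r<r'$ for which moving the point of $x$-rank $r$ to rank $r'$ increases $nI$ by $\tilde\Omega(B/\sqrt n)$. Here the rows are $P$, and the columns are consecutive blocks of $w$ ranks.*

By a union bound, this conclusion holds for all eligible pairs at once, and so for an upright maximizer. Such a move leaves the rows admissible. It therefore raises $f$ by $\tilde\Omega(B/n^{3/2})$.

Obtain $D'$ from $D$ by resampling the $x$-coordinate of the first record. Then $D'$ is a neighbor of $D$ and is also a uniform sample. The old and new ranks equal any given pair $r<r'$ with probability $1/(n(n+1))$. They are independent of the sequence of $y$-values in the $x$-order of $D$, and that sequence determines the maximizer and its good pairs. Hence
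$$\mathbb E|f(D)-f(D')|=\tilde\Omega(B/n^{3/2}).$$
Taking expectations in (2) proves the theorem. ∎

*Proof of Lemma 15.* There are $J=\lfloor n/w\rfloor$ full columns. Note that $J/w=\Theta(B^2/n)$ is a positive power of $n$, since $\alpha>1/2$.

Let $\iota_j$ be the row of the first point of column $j$. Let $a_{ij}$ count the other points of that column in row $i$. For $2\le j\le J$, put
$$\xi_j=\psi(a_{\iota_j,j-1})-\psi(a_{\iota_j,j}).$$
Suppose a point moves from column $u$ to column $u'>u$. Each column $j\in(u,u']$ then passes its first point to column $j-1$. So $nI$ changes by
$$\sum_{u<j\le u'}\xi_j+O(L).\tag{11}$$

Condition on all the $a_{ij}$. The $\xi_j$ are now independent and bounded by $L$. Their means are $\sum_i|R_i|\,(\psi(a_{i,j-1})-\psi(a_{ij}))$. These telescope, so their sum over any range has size at most $L$. Let $v_j$ be the conditional variance of $\xi_j$. By (8) with $o_j=0$, w.o.p. every $v_j$ is $O(L^5/w)$.

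*A lower bound on the variance.* Let $R_1$ and $R_2$ be the two longest rows. Put $p=|R_2|\le1/2$ and $\zeta_j=\psi(a_{2j})-\psi(a_{1j})$. Since $|R_1|\ge1/k_0$,
$$v_j\ge(p/k_0)\,(\zeta_j-\zeta_{j-1})^2.$$
The $\zeta_j$ are i.i.d. Also, $\mathrm{Cov}(\psi(a_{1j}),a_{2j})\le0$, because $\mathbb E[a_{2j}\mid a_{1j}]$ decreases in $a_{1j}$. With $m=w-1$ and $a'\sim\mathrm{Bin}(m-1,p)$, it follows that
$$\mathrm{Cov}(\zeta_j,a_{2j})\ge\mathrm{Cov}(\psi(a_{2j}),a_{2j})=mp(1-p)\,\mathbb E[\psi(a'+1)-\psi(a')]\ge\frac{mp(1-p)}{mp+2}.$$
The last step uses $\psi(a+1)-\psi(a)\ge1/(a+2)$ and Jensen's inequality. By Cauchy–Schwarz, $\mathrm{Var}(\zeta_j)\ge mp(1-p)/(mp+2)^2$. Since $wp=\Omega(1/L)$,
$$\mathbb Ev_j=\Omega\Big(\frac1w\Big(\frac{wp}{wp+2}\Big)^2\Big)=\Omega\Big(\frac1{wL^2}\Big).$$

*A large rise.* Split $2,\dots,J$ into $\lceil L^2\rceil$ consecutive groups of nearly equal size. The $v_j$ with $j$ even are independent and lie in $[0,L^2]$. By a Chernoff bound, w.o.p. every group has total conditional variance at least
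$$\sigma^2=\frac{c_0J}{wL^4}$$
for a constant $c_0>0$.

By the Berry–Esseen theorem, each group then has $\sum_j\xi_j\ge\sigma$ with conditional probability at least $1/10$. The groups are conditionally independent, so w.o.p. this happens for at least one group.

*Many good moves.* A range of at most $J/L^{12}$ indices has conditional variance $O(\sigma^2/L^3)$. By Bernstein's inequality, w.o.p. every such range has $|\sum_j\xi_j|=O(\sigma/\sqrt L+L^3)=o(\sigma)$.

Take $u$ among the first $\lfloor J/L^{12}\rfloor$ columns of the successful group, and $u'$ among the last $\lfloor J/L^{12}\rfloor$. Then (11) is at least $\sigma/2=\tilde\Omega(B/\sqrt n)$. These columns supply $\Omega(n^2/L^{24})$ pairs of ranks. ∎
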